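\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newenvironment{full}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1} (Full version).}\itshape}{\par\medskip}
\newcommand{\hd}{\mathtt{hd}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tight approximation thresholds for streaming closest string and $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Thresholds for Streaming Closest String and $k$-Center}
\institute{}

\begin{document}
\maketitle

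\begin{abstract}
Given $n$ strings of length $\ell$, the closest string problem asks for a smallest Hamming ball containing them, and $k$-center clustering asks to cover them by $k$ balls of the smallest possible radius $\OPT$. When the input arrives as a stream, a factor of $2+\eps$ is achievable in every metric space, and no smaller factor was known for the Hamming distance. We determine the optimal factor. For all fixed $k$ and $\eps$ and every alphabet, we give a one-pass algorithm that uses $\Oh(\ell\log\ell)$ space and maintains $k$ covering balls of radius $(3/2+\eps)\,\OPT+\Oh(\log n)$. Already for $k=1$ and binary strings, a factor below $3/2$ requires $\Omega(n)$ bits, and a factor below $2$ with no additive term requires $n^{\Omega(1)}$ bits. The same approach settles the Euclidean case. There, the optimal factor for the streaming minimum enclosing ball was known to lie between $1.207$ and $1.22$. We show that it equals $2/\sqrt e=1.2130\ldots$, and that the threshold is the same for every fixed $k$.

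\keywords{Streaming Algorithms \and Closest String \and $k$-Center Clustering \and Hamming Distance \and Minimum Enclosing Ball}
\end{abstract}

\section{Introduction}

Center-based clustering replaces a large collection of objects by a few representatives. Given $n$ points in a metric space, the continuous \emph{$k$-center} problem asks to cover them by $k$ balls of a common radius, centered anywhere in the space. We write $\OPT$ for the smallest possible radius. The case $k=1$ is called \emph{minimum enclosing ball} in the Euclidean space, and \emph{closest string} or \emph{consensus string} in the Hamming space. We study the problem when the points arrive as a stream and most of them must be forgotten. As is usual in this setting~\cite{AS15,CP14,ZC06}, a solution consists of the balls, that is, of the centers together with the radius.

Offline, closest string is NP-hard~\cite{FL97} and has a polynomial-time approximation scheme~\cite{LMW02}. In a stream, one obtains a $2$-approximation by keeping the first string and the largest distance to it. For general $k$, a $(2+\eps)$-approximation is possible in every metric space~\cite{Guha09,MK08}. To our knowledge, no smaller factor was known for the Hamming distance, even for $k=1$.

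Much more is possible for the sum of distances. El Ghazi, Ellert, Huang, and Starikovskaya~\cite{EEHS26} recently gave a streaming $(1+\eps)$-approximation for $k$-median in the Hamming space, with space nearly linear in $\ell$ for fixed $k$ and $\eps$. They embed the Hamming distance into the squared Euclidean distance and compute a coreset there, and they mention consensus string as a related problem of a different nature. Their route is indeed not available for the maximum distance. Coresets for $1$-center under the $L_1$ distance must grow with the dimension~\cite{CGJK25}, and the squared Euclidean radius of a set of binary strings can be half of its Hamming radius. This leaves the question of how well the radius can be approximated in one pass.

\paragraph*{Related Work.}
In the Euclidean space, this question has a long history. Zarrabi-Zadeh and Chan~\cite{ZC06} gave a streaming $3/2$-approximation for the minimum enclosing ball. Agarwal and Sharathkumar~\cite{AS15} improved the factor to $(1+\sqrt3)/2+\eps$, and proved that no algorithm with space polynomial in the dimension beats $(1+\sqrt2)/2\approx1.207$. Chan and Pathak~\cite{CP14} showed that the algorithm of~\cite{AS15} in fact achieves a factor below $1.22$. As far as we know, the remaining gap has been open since then. For $k=2$, Kim and Ahn~\cite{KA15} obtained the factor $1.8+\eps$.

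\subsection{Results \& Overview}

Our main result breaks the factor $2$ in the Hamming space whenever the optimal radius is large compared with $\log n$.

\begin{theorem}[Simplified]\label{th:alg}
For all fixed $k$ and $\eps>0$, there is a streaming algorithm that, given $n$ strings in $\Sigma^\ell$, maintains with high probability $k$ covering balls of radius at most $(3/2+\eps)\,\OPT+\Oh(\log n)$. Its space and update time are $\Oh(\ell\log\ell)$.
\end{theorem}

The factor cannot be improved, and the additive term cannot be removed.

\begin{theorem}[Simplified]\label{th:lower}
For closest string over the binary alphabet, a streaming $(3/2-\eps)$-approximation requires $\Omega(n)$ bits, even if an additive error of $\eps\ell/10$ is allowed. For $\ell=\Theta(\log n)$, a streaming $(2-\eps)$-approximation requires $n^{\Omega_\eps(1)}$ bits.
\end{theorem}

Thus the threshold is exactly $3/2$ when $\OPT=\omega(\log n)$, and exactly $2$ without this assumption. The method also closes the Euclidean gap, and it shows that neither of the two known bounds was tight.

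\begin{theorem}[Simplified]\label{th:eucl}
For all fixed $k$ and $\eps>0$, Euclidean $k$-center on $\{1,\dots,U\}^d$ has a streaming $(2/\sqrt e+\eps)$-approximation that stores $\Oh(\log(dU))$ points. A streaming $(2/\sqrt e-\eps)$-approximation requires $\Omega_\eps(n)$ bits.
\end{theorem}

To explain the algorithm, let $k=1$ and suppose that the optimal radius $R$ is known. The algorithm stores a few input strings $y_1,\dots,y_t$. It guesses the optimal center $c$ approximately, and only up to the isometries of the Hamming space that fix the stored strings. This leaves a constant number of options. It then works with the average $\mu_t$ of the images of $c$ under these isometries. A new string that is within distance about $R$ of $\mu_t$ is dropped, and any other string is stored. Storing a string moves the average noticeably towards $c$, so it happens only $\Oh(\eps^{-2})$ times. This is an energy increment argument, as in the regularity lemma of Frieze and Kannan~\cite{FK99}.

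The difficulty is that the algorithm cannot tell which guess is right, and a dropped string may be at distance $2R$ from a guessed center that has passed every test. All we know about this string is that it was close to the average that was current when it arrived. Our main technical result (Theorem~\ref{th:cover}) says that the balls of radius $R$ around \emph{all} the averages $\mu_1,\mu_2,\dots$ fit into one ball of radius $3R/2$, however many averages there are. For binary strings, its center is essentially the positionwise majority of the guessed center and two strings sampled from $\mu_\tau$, for a carefully chosen time $\tau$.

In the Euclidean space, we use the sequence of growing balls of Agarwal and Sharathkumar~\cite{AS15}, together with the inequality between their centers and radii that underlies the analyses in~\cite{AS15,CP14}. We solve the resulting extremal problem exactly, and we show that every algorithm can be forced into its worst case.

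All our lower bounds follow from one planting lemma. It applies the usual information-theoretic argument for the index problem in several consecutive phases, in the spirit of the chained index problem of~\cite{CDK19}. The instance for the factor $3/2$ is a direct adaptation of the one in~\cite{AS15}, while the instances for $2$ and $2/\sqrt e$ use many phases.

We point out two limitations. The constants in Theorem~\ref{th:alg} are doubly exponential in a power of $1/\eps$. Also, like the bound of~\cite{AS15}, our lower bounds of $3/2$ and $2/\sqrt e$ use the fact that the algorithm reports a radius. The lower bound of $2$ holds even if only a center is reported.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and $t_+=\max(t,0)$. The Euclidean norm is $\norm{\cdot}$, and $e_a$ is the unit vector indexed by $a$. A subscript, as in $\Oh_\eps$, means that the hidden constant may depend on that parameter.

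\paragraph*{Fractional Strings.}
We identify a string $x\in\Sigma^\ell$ with the indicator vector of $\{(j,x[j]):j\in[\ell]\}$ in $\R^{[\ell]\times\Sigma}$. The Hamming distance between two strings then satisfies $\hd(x,y)=\ell-\ip xy=\norm{x-y}^2/2$. For a string $x$ and an arbitrary vector $z$, we define $\hd(x,z)=\ell-\ip xz$.

A vector $z$ is a \emph{fractional string} if $z[j]:=z(j,\cdot)$ is a probability vector for every $j$. In this case, $\hd(x,z)$ is the expected distance from $x$ to a string whose $j$-th symbol is drawn from $z[j]$. For fractional strings $z,z'$, we have
\begin{equation}\label{eq:lip}
|\hd(x,z)-\hd(x,z')|\le\norm{z-z'}_1/2 .
\end{equation}

\paragraph*{Isometries.}
An \emph{isometry} permutes the positions and applies a permutation of $\Sigma$ at each position. It permutes the set $[\ell]\times\Sigma$, and hence acts on $\R^{[\ell]\times\Sigma}$ by an orthogonal map. Given groups of isometries $G_1\supseteq G_2\supseteq\cdots$, we write $P_t$ for the average of the maps in $G_t$. This is the orthogonal projection onto the $G_t$-invariant vectors. It maps fractional strings to fractional strings, it does not increase $\norm{\cdot}_1$, and $P_sP_t=P_tP_s=P_s$ for $s\le t$. We prove the following theorem in Section~\ref{sec:cover}.

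\begin{theorem}\label{th:cover}
Let $G_1\supseteq\dots\supseteq G_T$ be groups of isometries, let $c\in\Sigma^\ell$, and let $\rho\ge0$. There is a fractional string $z$ such that $\hd(x,z)\le3\rho/2$ for every string $x$ with $\min_t\hd(x,P_tc)\le\rho$.
\end{theorem}

We also use three classical facts.

\begin{fact}[Chernoff--Hoeffding bounds]\label{f:chernoff}
If $S$ is a sum of independent indicator variables with $\E S\le\rho$, then $\Pr[S\ge(1+\eta)\rho+\lambda]\le e^{-\eta\lambda}$ for all $\eta\in(0,1]$ and $\lambda\ge0$. If $u$ is uniform in $\{\pm1\}^d$ and $v\in\{\pm1\}^d$ is fixed, then $\Pr[\ip uv>\xi d]\le e^{-\xi^2d/2}$ for all $\xi\ge0$.
\end{fact}

\begin{fact}[Smallest enclosing balls]\label{f:meb}
Let the smallest Euclidean ball containing a compact set $S\subseteq\R^d$ have center $\mu$ and radius $r$. Then $\mu$ is a convex combination of points of $S$ at distance $r$ from $\mu$. Consequently, $\max_{x\in S}\norm{x-z}^2\ge r^2+\norm{z-\mu}^2$ for every $z$. If $S$ is finite, then $r^2$ is the maximum of $\frac12\sum_{x,y\in S}\lambda_x\lambda_y\norm{x-y}^2$ over probability vectors $\lambda$.
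\end{fact}

\begin{fact}[Kirszbraun~\cite{Kir34}]\label{f:kir}
A $1$-Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to a $1$-Lipschitz map on the whole space.
\end{fact}

\paragraph*{Model of Computation.}
The algorithm reads the $n$ points once, in an adversarial order, and reports a solution after each of them. Here $\OPT$ refers to the points read so far. We use a randomized word RAM with words of $\Theta(\log(n\ell|\Sigma|))$ bits. Upper bounds on space are given in words or in stored points. Lower bounds count the bits kept between two consecutive points, and they hold even if random bits and running time are free.

\section{Streaming $k$-Center Clustering via Symmetrization}\label{sec:alg}

Fix $\eps\in(0,1)$, and let $\eta=\eps/20$ and $T=\lceil8/\eta^2\rceil$. We first describe the algorithm for one guess $R\ge1$ of the radius. Given strings $y_1,\dots,y_t$, let $G_s$ be the group of isometries that fix $y_1,\dots,y_s$, and let $P_s$ be the corresponding projection. Note that $P_sy_i=y_i$ for $i\le s$.

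\paragraph*{Guessing a Center up to Isometry.}

\begin{lemma}\label{lem:net}
Given $t\le T$ strings $y_1,\dots,y_t$, one can compute in $\Oh_\eps(\ell)$ time a set $\Net(y_1,\dots,y_t)$ of $\Oh_\eps(1)$ strings with the following property. For every string $c$ with $\hd(c,y_1)\le R$, the set contains a string $c'$ with $\norm{P_tc'-P_tc}_1\le2\eta R$.
\end{lemma}
\begin{proof}
Two pairs $(j,a)$ and $(j',a')$ lie in the same orbit of $G_t$ if and only if the tuples $(y_1[j],\dots,y_t[j],a)$ and $(y_1[j'],\dots,y_t[j'],a')$ have the same pattern of equalities. Hence there are at most $Q=(T+1)^{T+1}$ orbits. The \emph{table} of a string $c$ lists, for each orbit $O$, the number $N_c(O)$ of positions $j$ with $(j,c[j])\in O$. The vector $P_tc$ equals $N_c(O)/|O|$ on $O$, so it is determined by the table.

Group the positions $j$ into classes according to the equality pattern of $(y_1[j],\dots,y_t[j])$. Every orbit belongs to one class. A list of non-negative integers is the table of some string exactly when the entries of each class sum to the size of that class, and such a string can then be written down greedily. Call an orbit \emph{foreign} if its pairs $(j,a)$ have $a\ne y_1[j]$. Each class has exactly one orbit that is not foreign. The table of $c$ is therefore determined by its foreign entries, and these sum to $\hd(c,y_1)$.

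Let $u=\lceil\eta R/Q\rceil$. We put into $\Net$ one string for every table whose foreign entries are multiples of $u$ not exceeding $R$. There are at most $(Q/\eta+1)^Q$ such tables. Given $c$, we can make all its foreign entries multiples of $u$ by resetting at most $Q(u-1)\le\eta R$ symbols to those of $y_1$. This changes $P_tc$ by at most $2\eta R$ in the $L_1$ norm, and the resulting table is represented in $\Net$.\qed
\end{proof}

\paragraph*{Chains.}
A \emph{chain} is a sequence of pairs of strings $(y_1,c_1),\dots,(y_t,c_t)$, possibly empty. Its \emph{averages} are $\mu_s=P_sc_s$. The chain \emph{covers} a string $x$ if $\hd(x,\mu_s)\le(1+2\eta)R$ for some $s$. It is \emph{valid} if $t\le T$, it covers $y_1,\dots,y_t$, and
\begin{equation}\label{eq:valid}
\norm{P_sc_t-\mu_s}_1\le4\eta R\qquad\text{for all }s\le t .
\end{equation}

A \emph{branch} is a $k$-tuple of valid chains. The algorithm maintains a set of branches, starting with a single branch of $k$ empty chains. When a string $x$ arrives, it treats each branch as follows.
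\begin{enumerate}
\item If one of the chains covers $x$, the branch is kept unchanged.
\item Otherwise, the branch is replaced by its \emph{children}. A child is obtained by choosing a chain $(y_1,c_1),\dots,(y_t,c_t)$ with $t<T$ and appending to it a pair $(x,c)$ with $c\in\Net(y_1,\dots,y_t,x)$, provided that the new chain is valid. A branch may have no children.
\end{enumerate}
Appending a pair does not change the earlier averages. Therefore, in every branch, each string read so far is covered by some chain.

\begin{lemma}\label{lem:survive}
If $R\ge\OPT$, then the set of branches is non-empty.
\end{lemma}
\begin{proof}
Fix optimal centers $c^*_1,\dots,c^*_k$ for the strings read so far. Call a chain \emph{faithful} to a string $c^*$ if $\hd(y_s,c^*)\le R$ and $\norm{\mu_s-P_sc^*}_1\le2\eta R$ for all $s$. We show by induction along the stream that there is a branch whose $i$-th chain is faithful to $c_i^*$ for every $i$.

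Suppose that such a branch does not cover the next string $x$. Choose $i$ with $\hd(x,c_i^*)\le R$ and write $c^*=c^*_i$. Let $t$ be the length of the $i$-th chain, and put $y_{t+1}=x$. We first show that $t<T$. Let $s\le t$. The string $y_{s+1}$ was not covered when it arrived, so~\eqref{eq:lip} gives $\hd(y_{s+1},P_sc^*)>(1+\eta)R$. On the other hand, $\hd(y_{s+1},P_{s+1}c^*)=\hd(y_{s+1},c^*)\le R$. The vector $f_s=P_{s+1}c^*-P_sc^*$ is orthogonal to $y_1$, and $\norm{y_{s+1}-y_1}^2=2\,\hd(y_{s+1},y_1)\le4R$. Hence
\[
\eta R<\ip{y_{s+1}-y_1}{f_s}\le2\sqrt R\,\norm{f_s},
\]
that is, $\norm{f_s}^2>\eta^2R/4$. Since the projections are nested and $P_1y_1=y_1$, we have
\[
\sum_{s\le t}\norm{f_s}^2\le\norm{c^*-P_1c^*}^2\le\norm{c^*-y_1}^2\le2R .
\]
It follows that $t<8/\eta^2\le T$.

By Lemma~\ref{lem:net}, some $c_{t+1}\in\Net(y_1,\dots,y_{t+1})$ extends the chain faithfully. The new chain covers $x$, because $\hd(x,\mu_{t+1})\le\hd(x,c^*)+\eta R$. It satisfies~\eqref{eq:valid}, because
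\[
\norm{P_sc_{t+1}-\mu_s}_1\le\norm{P_s(\mu_{t+1}-P_{t+1}c^*)}_1+\norm{P_sc^*-\mu_s}_1\le4\eta R .
\]
So the extension is a child of the branch.\qed
\end{proof}

\paragraph*{Combining the Pieces.}

\begin{full}{th:alg}
Let $k\ge1$, $\ell,n\ge2$, and $\eps\in(0,1)$. There is a deterministic streaming algorithm that maintains at most $k$ fractional strings and a number $\rho\le(3/2+\eps)\,\OPT$ such that every string read so far is within distance $\rho$ of one of them. Its space and update time are $(2k)^{\Oh_\eps(k)}\,\ell\log\ell$. Within the same bounds, a randomized algorithm maintains at most $k$ Hamming balls of radius at most $(3/2+\eps)\,\OPT+\Oh(\eps^{-1}\log n)$. For any constant $b$ chosen in advance, with probability at least $1-n^{-b}$ these balls cover the input at every point of the stream.
\end{full}
\begin{proof}
As long as at most $k$ distinct strings have arrived, we report them with radius $0$. Afterwards, $\OPT$ is an integer in $[1,\ell]$. From the start of the stream, we run the above algorithm in parallel for all $R=\lfloor(1+\eta)^i\rfloor$ with $0\le i\le\lceil\log_{1+\eta}\ell\rceil$. To report a solution, we take the smallest $R$ that still has a branch, and any one of its branches. By Lemma~\ref{lem:survive}, $R\le(1+\eta)\,\OPT$.

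\textsf{\bfseries Correctness.}
Consider a chain of length $t\ge1$ in this branch. By~\eqref{eq:lip} and~\eqref{eq:valid}, every string $x$ that it covers satisfies $\hd(x,P_sc_t)\le(1+4\eta)R$ for some $s\le t$. Theorem~\ref{th:cover} gives a fractional string $z$ within distance $\rho=\frac32(1+4\eta)R$ of all these strings. We report $\rho$ and one such $z$ for each non-empty chain.

To obtain ordinary strings, we draw the symbol at each position $j$ independently from $z[j]$, and report the radius $(1+\eta)\rho+(b+2)\eta^{-1}\ln n$. By Fact~\ref{f:chernoff}, a given string is left uncovered at a given time with probability at most $n^{-b-2}$, and we take a union bound. Finally, $(1+\eta)\rho\le\frac32(1+\eta)^2(1+4\eta)\,\OPT\le(\frac32+\eps)\,\OPT$.

\textsf{\bfseries Space.}
For each of the $\Oh_\eps(\log\ell)$ values of $R$, the branches are leaves of a tree of depth at most $kT$ in which every node has $\Oh_\eps(k)$ children. There are thus $(2k)^{\Oh_\eps(k)}$ branches, and each consists of at most $2kT$ strings.

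\textsf{\bfseries Time.}
Using tables, we test coverage and validity of a chain in $\Oh_\eps(\ell)$ time. The fractional string $z$ is given by explicit formulas in Section~\ref{sec:cover}. At position $j$, it assigns the same value to all symbols other than $y_1[j],\dots,y_t[j],c_t[j]$. Hence it can be computed and sampled in $\Oh_\eps(\ell)$ time.\qed
\end{proof}

\section{Lower Bounds via Planting}\label{sec:lower}

A \emph{scheme with $p$ phases} is given by independent, finitely supported random variables $S_1,\dots,S_N$, indices $0\le a_1\le\dots\le a_p\le N$, and an integer $m$. In phase $t$, the variables $S_1,\dots,S_{a_t}$ are \emph{revealed}, and the tuple $H_t=(S_{a_t+1},\dots,S_N)$ is \emph{hidden}. The phase emits a fixed number of points, which are a function of the revealed variables and of $m$ \emph{items} $V_{t,1},\dots,V_{t,m}$.

In the \emph{null} distribution, the items of phase $t$ are fresh independent copies of $H_t$. In the \emph{planted} distribution, one uniformly random item of each phase $t$ is replaced by $H_t$ itself.

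\begin{lemma}\label{lem:plant}
For a streaming algorithm with $s$ bits of memory, the joint laws of its final output and $(S_1,\dots,S_N)$ under the two distributions are at total variation distance at most $p\sqrt{s/m}$.
\end{lemma}
\begin{proof}
Fix the random bits of the algorithm. In the $t$-th hybrid distribution, the first $t$ phases are null and the others are planted. We compare hybrids $t-1$ and $t$. In both, $H_t$ is independent of the pair formed by $(S_1,\dots,S_{a_t})$ and the memory state before phase $t$. Condition on this pair. The state $M$ after phase $t$ is now a function of the items $V_1,\dots,V_m$ of this phase, and these are independent and identically distributed in both hybrids.

In hybrid $t$, the state $M$ is independent of $H_t$. In hybrid $t-1$, we have $H_t=V_J$ for a uniform index $J$ that is independent of the items. The mutual information, in bits, satisfies
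\[
I(M;V_J)\le I(M;V_J\mid J)=\frac1m\sum_{j=1}^mI(M;V_j)\le\frac sm .
\]
By Pinsker's inequality, the two laws of $(M,H_t)$ are at distance at most $\sqrt{s/m}$. Given $M$ and $S_1,\dots,S_N$, the rest of the execution has the same law in both hybrids. Summing over $t$ proves the lemma.\qed
\end{proof}

\begin{full}{th:lower}
For every $\eps\in(0,1/2)$, there are $C,\gamma>0$ such that the following holds for $k=1$ and streams of $n\ge2$ binary strings of length $\ell$.
\begin{enumerate}
\item[(a)] If $\ell\ge C\log n$, then an algorithm that outputs, with probability at least $2/3$, a number between $\OPT$ and $(3/2-\eps)\,\OPT+\eps\ell/10$ uses $\Omega(n)$ bits.
\item[(b)] If $\ell\ge C$ and $n=\lceil8/\eps^2\rceil\,2^\ell$, then an algorithm that outputs, with probability at least $2/3$, a string within distance $(2-\eps)\,\OPT$ of every input string uses at least $n^\gamma$ bits.
\end{enumerate}
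\end{full}
\begin{proof}
In this proof, we view binary strings as vectors with entries $\pm1$, so that $\hd(x,y)=(\ell-\ip xy)/2$.

(a) Let $R=\lfloor\ell/3\rfloor$, and fix the last $\ell-3R$ symbols of all strings. There is one variable $S$, uniform in $\{\pm1\}^{2R}$, and $m=n-1$. In the first phase, $S$ is hidden, and we emit each item followed by $R$ symbols $+1$. In the second phase, $S$ is revealed, and we emit $-S$ followed by $R$ symbols $-1$.

In the planted distribution, two strings are at distance $3R$, so $\OPT\ge3R/2$. In the null distribution, consider the center formed by $-S$ and $R$ symbols $+1$. By Fact~\ref{f:chernoff}, it is within distance $(1+\eps/4)R$ of all strings with probability at least $1-ne^{-\eps^2R/16}\ge0.99$. A correct output is then at most $(\frac32-\eps)(1+\frac\eps4)R+\eps(3R+2)/10<3R/2$. The two output distributions are therefore at distance at least $0.3$, and Lemma~\ref{lem:plant} gives $s=\Omega(n)$.

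(b) Let $\eta=\eps/2$, $p=\lceil2/\eta^2\rceil$, and $m=\lceil e^{\eta^4\ell/32}\rceil$. There is one variable $S$, uniform in $\{\pm1\}^\ell$, which is hidden in all $p$ phases. Phase $t$ emits the set
\[
X_t=\{x\in\{\pm1\}^\ell:\ip x{V_{t,j}}\ge-\eta\ell\text{ for all }j\in[m]\},
\]
with repetitions so that it has $2^\ell$ strings. The set is non-empty because $me^{-\eta^2\ell/2}<1$. Consider the planted distribution, and let $z$ be the output. The center $S$ shows that $\OPT\le(1+\eta)\ell/2$, so $(2-\eps)\,\OPT<\ell$. Hence the algorithm fails whenever $-z$ occurs in the stream.

With probability at least $1-(pm)^2e^{-\eta^4\ell/8}=1-o(1)$, any two unplanted items have inner product at most $\eta^2\ell/2$. In this case, there is a phase $t$ in which every unplanted item $V$ satisfies $\ip zV\le\eta\ell$. Indeed, otherwise we could sum one violating item from each phase, and the Cauchy--Schwarz inequality would give $(p\eta\ell)^2<\ell\,(p\ell+p^2\eta^2\ell/2)$, that is, $p<2/\eta^2$.

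In the null distribution, $z$ is independent of $S$. By Fact~\ref{f:chernoff} and Lemma~\ref{lem:plant}, in the planted distribution we have $\ip zS\le\eta\ell$ with probability at least $1-o(1)-p\sqrt{s/m}$. If both events hold, then $-z\in X_t$. For large $\ell$, success with probability $2/3$ thus requires $s\ge m/(4p^2)\ge n^\gamma$.\qed
\end{proof}

These bounds, and the Euclidean bound below, extend to every fixed $k$ by adding $k-1$ points that are far from each other and from the rest of the input. For strings, we append $k-1$ constant blocks of length $3\ell$ to every string, and add $k-1$ new strings, the $i$-th of which has the $i$-th block flipped.

\section{The Threshold in the Euclidean Space}\label{sec:eucl}

Both directions of Theorem~\ref{th:eucl} come from one extremal problem. For $q\in[0,1]$, let $\phi(q)\in L_2[0,1]$ be the indicator function of $[0,q]$, so that $\norm{\phi(q)-\phi(q')}^2=|q-q'|$.

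\begin{lemma}\label{lem:helix}
We have $\min_{\zeta\in L_2[0,1]}\ \max_{q\in[0,1]}\bigl(\norm{\zeta-\phi(q)}+\sqrt q\bigr)=2/\sqrt e$.
\end{lemma}
\begin{proof}
Let $\beta=1/\sqrt e$ and $\zeta(u)=\min(1,\beta/\sqrt u)$. Then $\norm\zeta^2=\beta^2+\beta^2\ln(1/\beta^2)=2\beta^2$, and
\[
\norm{\zeta-\phi(q)}^2=2\beta^2+q-2\int_0^q\zeta(u)\,du=
\begin{cases}
2\beta^2-q&\text{if }q\le\beta^2,\\
(2\beta-\sqrt q)^2&\text{if }q\ge\beta^2 .
\end{cases}
\]
Hence $\norm{\zeta-\phi(q)}+\sqrt q$ is at most $2\beta$ in the first case, and equals $2\beta$ in the second.

For the lower bound, let $Q\in[\beta^2,1]$ be a random variable with $\Pr[Q\ge u]=\zeta(u)$ for $u\in(0,1]$. Then $\zeta=\E\phi(Q)$, so $\E\norm{\zeta'-\phi(Q)}^2\ge\E\norm{\zeta-\phi(Q)}^2$ for every $\zeta'$. Therefore some $q\ge\beta^2$ satisfies $\norm{\zeta'-\phi(q)}\ge\norm{\zeta-\phi(q)}=2\beta-\sqrt q$.\qed
\end{proof}

\begin{full}{th:eucl}
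Let $\eps\in(0,1/5)$.
\begin{enumerate}
\item[(a)] There is a deterministic streaming algorithm for Euclidean $k$-center on $\{1,\dots,U\}^d$ that stores $k^{\Oh(k/\eps^2)}\cdot\Oh(\eps^{-3}\log(dU))$ input points and maintains at most $k$ covering balls of radius at most $(2/\sqrt e+\eps)\,\OPT$.
\item[(b)] There is $C$, depending only on $\eps$, such that the following holds for $k=1$, $n\ge C$, $U\ge C$, and $d\ge C\log n$. An algorithm that outputs, with probability at least $2/3$, a number between $\OPT$ and $(2/\sqrt e-\eps)\,\OPT$ uses at least $n/C$ bits.
\end{enumerate}
\end{full}
\begin{proof}
(a) Let $\eta=\eps/4$. We follow Section~\ref{sec:alg}, with guesses $R=(1+\eta)^i/2$ up to $(1+\eta)U\sqrt d$ and a different notion of chain. A chain is now a sequence of input points $y_1,\dots,y_t$. Let $\mu_s$ and $r_s$ be the center and the radius of the smallest ball containing $y_1,\dots,y_s$. The chain is valid if $r_t\le R$, and it covers $x$ if $\norm{x-\mu_s}\le r_s+\eta R$ for some $s$. A branch that does not cover a new point is replaced by the at most $k$ valid branches obtained by appending the point to one chain. If $R\ge\OPT$, then the branch that follows an optimal clustering survives.

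By Fact~\ref{f:meb}, every chain satisfies
\begin{equation}\label{eq:pyth}
\norm{\mu_{s'}-\mu_s}^2\le r_{s'}^2-r_s^2\qquad\text{for }s<s' .
\end{equation}
Since $y_{s+1}$ was not covered when it arrived, $\eta R<r_{s+1}-r_s+\norm{\mu_{s+1}-\mu_s}\le2(r_{s+1}^2-r_s^2)^{1/2}$. A valid chain therefore has at most $1+4/\eta^2$ points, which gives the space bound.

By~\eqref{eq:pyth}, the map $\phi(r_s^2/R^2)\mapsto\mu_s/R$ is $1$-Lipschitz. Using Fact~\ref{f:kir}, we extend it to the minimizer $\zeta$ of Lemma~\ref{lem:helix}. This yields a point $z$ with $\norm{z-\mu_s}+r_s\le2R/\sqrt e$ for all $s$. We find such a point, up to an additive error $\eta R$, by convex minimization in the affine hull of the chain. The ball of radius $(2/\sqrt e+2\eta)R$ around it contains every point that the chain covers. If $\OPT>0$, then $\OPT\ge1/2$, and the smallest surviving guess satisfies $R\le(1+\eta)\,\OPT$. This gives the claimed radius.

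(b) Let $T=\lceil16/\eps^2\rceil$. For $t\in[T]$, let $B_t\subseteq\R^T$ be the ball of radius $\sqrt{t/T}$ around $b_t=(e_1+\dots+e_t)/\sqrt T$. Let $\alpha$ be the radius of the smallest ball containing $B_1,\dots,B_T$. There is a linear isometric embedding of $\R^T$ into $L_2[0,1]$ that maps $b_t$ to $\phi(t/T)$. Rounding $q$ up to the nearest $t/T$ with $t\in[T]$ moves $\phi(q)$ by at most $1/\sqrt T$. Lemma~\ref{lem:helix} thus gives $\alpha\ge2/\sqrt e-\eps/4>1$.

Each $B_t$ has radius less than $\alpha$, so it touches the boundary of the enclosing ball in at most one point. Let $x_t$ be this point, or $b_t$ if there is none. By Fact~\ref{f:meb}, the smallest ball containing $x_1,\dots,x_T$ also has radius $\alpha$.

We use a scheme with $T$ phases, $a_t=t$, and $m=\lfloor n/T\rfloor$, and we repeat the last point to reach length $n$. The variables $S_1,\dots,S_T$ are uniform in $\{\pm1/\sqrt d\}^d$. For each item $(S'_{t+1},\dots,S'_T)$ of phase $t$, we emit the point
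\[
\sum_{i\le t}x_t[i]\,S_i+\sum_{i>t}x_t[i]\,S'_i .
\]
Suppose first that all the independently drawn vectors are exactly orthonormal. In the planted distribution, the stream contains an isometric copy of $x_1,\dots,x_T$, so $\OPT\ge\alpha$. In the null distribution, the squared distance from a point of phase $t$ to $(S_1+\dots+S_T)/\sqrt T$ is $\norm{x_t-b_t}^2+(T-t)/T\le1$, so $\OPT\le1$.

Now fix a small $\xi>0$ that depends only on $\eps$. If $C$ is large enough, then by Fact~\ref{f:chernoff}, with probability at least $0.99$ all inner products between independently drawn vectors are at most $\xi$ in absolute value. We also round the coefficients $x_t[i]$ to multiples of $\xi$, so that the stream lies in $\{1,\dots,C\}^d$ after scaling and translation. Together, these changes alter each of the squared distances above by $\Oh_T(\xi)$. By the last part of Fact~\ref{f:meb}, for small enough $\xi$ we get $\OPT\ge2/\sqrt e-\eps/2$ in the planted distribution and $\OPT\le1+\eps/4$ in the null distribution. Since $(2/\sqrt e-\eps)(1+\eps/4)<2/\sqrt e-\eps/2$, the two output distributions are at distance at least $0.3$. Lemma~\ref{lem:plant} gives $s=\Omega(m/T^2)$.\qed
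\end{proof}

\section{Proof of Theorem~\ref{th:cover}}\label{sec:cover}

We construct the center one position at a time. For a probability vector $w$ on $\Sigma$ and symbols $c,a\in\Sigma$, define
\[
\Delta_{w,c}=\tfrac12\norm{e_c-w}^2,\qquad
z_{w,c}(a)=\Bigl(w_a-\tfrac12\norm w^2+\tfrac12(w_a-w_c)^2+\tfrac12\,\mathbf 1[a=c]\Bigr)_+ .
\]
Since $\Delta_{w,c}=\frac12-w_c+\frac12\norm w^2\le1$, the second definition can be rewritten as
\begin{equation}\label{eq:rule}
z_{w,c}(c)=1-\Delta_{w,c},\qquad
z_{w,c}(a)=\Bigl(\tfrac12(1+w_a-w_c)^2-\Delta_{w,c}\Bigr)_+\quad\text{for }a\ne c .
\end{equation}
For a binary alphabet, $z_{w,c}$ is the law of the majority of $c$ and two independent samples from $w$. In general, its total mass can be less than $1$.

\begin{lemma}\label{lem:mass}
We have $\sum_az_{w,c}(a)\le1$.
\end{lemma}
\begin{proof}
Let $u=1-w_c$ and $Q=\sum_{a\ne c}w_a^2$, so that $\Delta_{w,c}=(u^2+Q)/2$. Let $A$ be the set of symbols $a\ne c$ with $z_{w,c}(a)>0$, and let $m=\sum_{a\in A}w_a$. By the Cauchy--Schwarz inequality, $|A|\,Q\ge m^2$. Hence
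\[
\sum_{a\in A}z_{w,c}(a)=\sum_{a\in A}\Bigl(uw_a+\frac{w_a^2}2-\frac Q2\Bigr)\le um+\frac Q2-\frac{m^2}2\le\Delta_{w,c} .
\]
Adding $z_{w,c}(c)=1-\Delta_{w,c}$ proves the claim.\qed
\end{proof}

We will apply this rule with $w$ taken from one of the averages $P_\tau c$. The next two lemmas handle the strings that are close to a later and to an earlier average, respectively. The first proof uses the support reduction of Motzkin and Straus~\cite{MS65}.

\begin{lemma}\label{lem:later}
Let $(C,X)$ be a random pair of symbols with marginal laws $b$ and $s$. For every probability vector $w$,
\[
\ip bs\le\E\bigl[z_{w,C}(X)+\Delta_{w,C}\bigr].
\]
\end{lemma}
\begin{proof}
Let $K(c,x)=z_{w,c}(x)+\Delta_{w,c}$. By~\eqref{eq:rule}, $K(c,c)=1$, and
\begin{equation}\label{eq:K}
\sqrt{K(c,x)}\ge\frac{1+w_x-w_c}{\sqrt2},\qquad
\sqrt{K(c,x)}\ge\frac{1+w_a-w_c}2\quad\text{for every }a\ne c .
\end{equation}
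The second bound follows from $K(c,x)\ge\Delta_{w,c}\ge((1-w_c)^2+w_a^2)/2$.

View $F=\ip bs-\E K(C,X)$ as a quadratic function of the joint law of $(C,X)$. Among its maximizers, choose one with the smallest support. We regard a pair $(c,x)$ in the support as an arc from $c$ to $x$, and we must show that $F\le0$. This is clear if there is only one arc.

Otherwise, take two distinct arcs $(c,x)$ and $(c',x')$. Moving mass between them changes $F$ by a quadratic polynomial with leading coefficient
\[
\mathbf 1[c=x]+\mathbf 1[c'=x']-\mathbf 1[c=x']-\mathbf 1[c'=x].
\]
This coefficient is negative, since otherwise we could remove one of the two arcs without decreasing $F$. It follows that neither arc is a loop, and that one of them ends where the other starts. In particular, no two arcs have the same start or the same end. Each arc thus has at most one successor and one predecessor, and every other arc is one of these. So the support is a path with two arcs, a cycle with two arcs, or a cycle with three arcs.

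Suppose that there are two arcs, with masses $p,1-p$ and $K$-values $K_1,K_2$. Then $\E K\ge p(1-p)(\sqrt{K_1}+\sqrt{K_2})^2$ by the Cauchy--Schwarz inequality. For a cycle, $\ip bs=2p(1-p)$, and $\sqrt{K_1}+\sqrt{K_2}\ge\sqrt2$ by~\eqref{eq:K}. For a path $c\to a\to x$, we have $\ip bs=p(1-p)$, and~\eqref{eq:K} gives $\sqrt{K(c,a)}+\sqrt{K(a,x)}\ge\frac12(1+w_a-w_c)+\frac12(1+w_c-w_a)=1$. In both cases, $F\le0$.

For a cycle with three arcs, let $p_i$ be the masses and $K_i$ the $K$-values. Then $F=\pi-\sum_ip_iK_i$ with $\pi=p_1p_2+p_2p_3+p_3p_1$. At the maximum, the three partial derivatives $1-p_i-K_i$ are equal. Averaging them with weights $p_i$ shows that their common value is $\pi+F$. If $F>0$, then $K_i<1-p_i-\pi\le(1-p_i)^2$, and so $\sum_i\sqrt{K_i}<2$. But~\eqref{eq:K} gives $\sum_i\sqrt{K_i}\ge3/\sqrt2>2$, a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:earlier}
Let $(C,X)$ be a random pair of symbols with marginal laws $w$ and $s$. For every probability vector $\sigma$,
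\[
3\ip\sigma w+\tfrac32\ip\sigma{s-\sigma}\le2+\E\bigl[z_{w,C}(X)-3\Delta_{w,C}\bigr].
\]
\end{lemma}

The proof is an elementary case analysis, which we give in Appendix~\ref{app}. We now combine the two inequalities.

\begin{proof}[of Theorem~\ref{th:cover}]
Let $G_{T+1}$ be the trivial group. For a fractional string $\mu$ and a string $y$, let $Z(\mu,y)$ be the vector whose $j$-th position is $z_{\mu[j],y[j]}$. The rule does not depend on the names of the symbols, so $Z(g\mu,gy)=gZ(\mu,y)$ for every isometry $g$. For $\tau\in[T+1]$, put
\[
z_\tau=Z(P_\tau c,c),\qquad D_\tau=\tfrac12\norm{c-P_\tau c}^2 .
\]
Fix a string $x$. Every $g\in G_\tau$ fixes $P_\tau c$, and therefore
\begin{equation}\label{eq:inv}
\ip{gx}{Z(P_\tau c,gc)}=\ip x{z_\tau},\qquad\tfrac12\norm{gc-P_\tau c}^2=D_\tau .
\end{equation}

First let $t\ge\tau$, and draw $g$ uniformly from $G_t\subseteq G_\tau$. At each position $j$, apply Lemma~\ref{lem:later} to $(C,X)=((gc)[j],(gx)[j])$ and $w=(P_\tau c)[j]$. The marginal laws are $(P_tc)[j]$ and $(P_tx)[j]$. Summing over $j$ and using~\eqref{eq:inv}, we get $\ip{P_tc}{P_tx}\le\ip x{z_\tau}+D_\tau$. The left-hand side equals $\ip x{P_tc}$, so
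\begin{equation}\label{eq:late}
\hd(x,z_\tau)\le\hd(x,P_tc)+D_\tau\qquad\text{for }t\ge\tau .
\end{equation}

Next let $t\le\tau$, and draw $g$ uniformly from $G_\tau$. At each position $j$, apply Lemma~\ref{lem:earlier} to $(C,X)=((gc)[j],(gx)[j])$ and $\sigma=(P_tx)[j]$. The marginal laws are now $(P_\tau c)[j]$ and $(P_\tau x)[j]$. Summing over $j$ and using~\eqref{eq:inv}, we get
\[
3\ip{P_tx}{P_\tau c}+\tfrac32\ip{P_tx}{P_\tau x-P_tx}\le2\ell+\ip x{z_\tau}-3D_\tau .
\]
Since $P_tP_\tau=P_t$, the first term equals $3\ip x{P_tc}$ and the second term vanishes. Thus
\begin{equation}\label{eq:early}
\hd(x,z_\tau)\le3\,\hd(x,P_tc)-3D_\tau\qquad\text{for }t\le\tau .
\end{equation}

If $D_1\le\rho/2$, we take $z=z_1$ and conclude by~\eqref{eq:late}. Otherwise, as $D_{T+1}=0$, there is $\tau\le T$ with $D_\tau>\rho/2\ge D_{\tau+1}$. Choose $\lambda\in[0,1]$ with $\lambda D_\tau+(1-\lambda)D_{\tau+1}=\rho/2$, and take $z=\lambda z_\tau+(1-\lambda)z_{\tau+1}$. Suppose that $\hd(x,P_tc)\le\rho$. If $t\le\tau$, then~\eqref{eq:early} applies to both $z_\tau$ and $z_{\tau+1}$, and it gives $\hd(x,z)\le3\rho-3\rho/2$. If $t\ge\tau+1$, then~\eqref{eq:late} applies to both, and it gives $\hd(x,z)\le\rho+\rho/2$.

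By Lemma~\ref{lem:mass}, every $z[j]$ is non-negative and has mass at most $1$. We add the missing mass to the symbol $c[j]$. This makes $z$ a fractional string and increases no distance.\qed
\end{proof}

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[of Lemma~\ref{lem:earlier}]
Let $\Theta=\Pr[X=C]+\E(w_X-w_C)^2$ and $v=w+s/2$. By the definition of the rule, $\E z_{w,C}(X)\ge\ip ws-\frac12\norm w^2+\frac12\Theta$. Since $C$ has law $w$, we have $\E\Delta_{w,C}=(1-\norm w^2)/2$. It therefore suffices to prove
\begin{equation}\label{eq:star}
\tfrac32\bigl(\norm v^2-\norm{v-\sigma}^2\bigr)\le\tfrac12+\ip ws+\norm w^2+\tfrac12\Theta ,
\end{equation}
whose left-hand side equals that of the lemma. We may assume that $\sigma$ is the probability vector closest to $v$. The entries of $v$ sum to $3/2$, so $\sigma_a=(v_a-\theta)_+$ for some $\theta>0$. Name the symbols $1,2,\dots$ so that $v_1\ge v_2\ge\cdots$, and let $\kappa$ be the size of the support of $\sigma$.

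\paragraph*{Support of size one.}
If $\kappa=1$, the left-hand side of~\eqref{eq:star} is $3w_1-\frac32(1-s_1)$. Keeping only the contribution of the event $X=1$ to $\Theta$, we get
\begin{align*}
\Theta&\ge s_1-\sum_{a\ne1}\Pr[C=a,X=1]\bigl(1-(w_1-w_a)^2\bigr)\\
&\ge s_1-\sum_{a\ne1}w_a\bigl(1-w_1^2+2w_a\bigr)
=s_1-(1-w_1)(1-w_1^2)-2\sum_{a\ne1}w_a^2 .
\end{align*}
Together with $\ip ws\ge w_1s_1$, this shows that the right-hand side of~\eqref{eq:star} exceeds the left-hand side by at least $\frac12(1-w_1)^3+(1-s_1)(1-w_1)\ge0$.

\paragraph*{Larger support.}
Let $\kappa\ge2$ and $\Psi=\norm v^2-3\norm{v-\sigma}^2$. Since $\ip ws+\norm w^2=\norm v^2-\frac14\norm s^2$, inequality~\eqref{eq:star} is equivalent to $\Psi+\frac12\norm s^2-1\le\Theta$. A symbol $a>\kappa$ contributes $-2v_a^2$ to $\Psi$, so
\[
\Psi\le\sum_{a\le\kappa}(v_a^2-3\theta^2)=\norm\sigma^2+2\theta-2\kappa\theta^2 .
\]
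Define
\[
A=\max(v_1,\tfrac12),\qquad B=\max(v_2,1-A),\qquad r=\tfrac32-A-B,\qquad\delta=A-B .
\]
Then $r\in[0,\frac12]$, and $r<\frac12$ implies $(A,B)=(v_1,v_2)$. Also $\delta\in[0,1]$, because $v_1-v_2=\sigma_1-\sigma_2\le1$. We claim that
\begin{equation}\label{eq:psi}
\Psi\le A^2+B^2-\tfrac32\bigl(\tfrac12-r\bigr)^2=\tfrac34+\tfrac12\delta^2-r^2 .
\end{equation}
If $\kappa=2$, then $v_1+v_2=1+2\theta$, so $(A,B)=(v_1,v_2)$ and $2\theta=\frac12-r$. The claim follows from $\Psi\le A^2+B^2-6\theta^2$.

If $\kappa\ge3$, consider the vector $(A-\theta,\,B-\theta,\,2\theta-(\frac12-r))$. It is a probability vector, because its last entry is either $2\theta$ or $1-\sigma_1-\sigma_2$. Its first two entries are at least $\sigma_1$ and $\sigma_2$. So it majorizes $\sigma$, and its squared norm is at least $\norm\sigma^2$. Substituting this bound and using $\kappa\ge3$, we get $\Psi\le A^2+B^2-6\theta(\frac12-r)+(\frac12-r)^2$. The claim follows from $2\theta\ge\frac12-r$.

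By~\eqref{eq:psi}, it remains to prove that
\[
\Gamma:=\tfrac12\delta^2-r^2+\tfrac12\norm s^2-\tfrac14\le\Theta .
\]
If $v_1<\frac12$, then $\delta=0$ and $r=\frac12$, so $\Gamma\le0$. We may thus assume that $A=v_1$. Let $g=(\max_as_a-\frac12)_+$. Then $\norm s^2\le\frac12+2g^2$, and we have
\begin{equation}\label{eq:gamma}
\Gamma\le\tfrac12\delta^2-r^2+g^2,\qquad\delta-r=2w_1+s_1-\tfrac32 .
\end{equation}
Let $p_1=\Pr[C=X=1]$. Exactly one of $C$ and $X$ equals $1$ with probability $w_1+s_1-2p_1$. Hence
\begin{equation}\label{eq:theta}
\Theta\ge p_1+m^2(w_1+s_1-2p_1)\quad\text{whenever }0\le m\le w_1-w_a\text{ for all }a\ne1 .
\end{equation}

\paragraph*{Case 1: $s_1\le\frac12$ and $g\le r$.}
Let $\gamma=\frac12-s_1$, $m=(2w_1-1)_+$, and $y=(r-\gamma)_+$. By~\eqref{eq:gamma}, $\delta\le m+y$. Since $g\le\min(r,\gamma)$, we have $r^2-g^2\ge y^2+2y\gamma$. Therefore
\[
\Gamma\le\tfrac12m^2+y(m-2\gamma)-\tfrac12y^2\le\tfrac12m^2+\tfrac12(m-2\gamma)_+^2\le(1-\gamma)m^2 ,
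\]
where the last step uses $(m-2\gamma)_+\le(1-2\gamma)m$. If $m=0$, we are done. Otherwise~\eqref{eq:theta} applies, and it gives
\[
\Theta-(1-\gamma)m^2\ge\tfrac12m^3+p_1(1-2m^2).
\]
The right-hand side is linear in $p_1\in[0,\frac12]$. It is non-negative at $p_1=0$, and at $p_1=\frac12$ it equals $\frac12(1-m)(1+m-m^2)\ge0$.

\paragraph*{Case 2: $s_1>\frac12$, and either $g\le r$ or $w_1\ge w_2$.}
Here $g=s_1-\frac12$. Let $q=w_1+s_1-1$, so that $\Theta\ge p_1\ge q$. By~\eqref{eq:gamma}, $q=(\delta+g-r)/2$. With $h(y)=y(\frac12-y)$, we obtain
\begin{equation}\label{eq:case2}
\Gamma-q\le h(r)-h(g)-\tfrac12\delta(1-\delta),
\end{equation}
and $h(g)\ge0$.

Suppose first that $\delta\le\frac12$. Then $h(y)\le\frac12y(1-y)\le\frac12\delta(1-\delta)$ for all $y\in[0,\delta]$. There are three possibilities.
\begin{itemize}
\item If $r\ge g+\delta$, then $\Gamma\le0$ by~\eqref{eq:gamma}.
\item If $g\le r<g+\delta$, then $h(r)-h(g)\le h(r-g)\le\frac12\delta(1-\delta)$, so $\Gamma\le q$.
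\item If $r<g$, then $w_1\ge w_2$ and $B=v_2$. Hence $\delta\ge(s_1-s_2)/2\ge g>r$. It follows that $h(r)\le\frac12\delta(1-\delta)$, so again $\Gamma\le q$.
\end{itemize}

Now suppose that $\delta>\frac12$, and let $m=\delta-\frac12\le\frac12$. For $a\ne1$, we have $w_1-w_a\ge w_1-B=\delta-s_1/2\ge m$. The bound~\eqref{eq:theta} is increasing in $p_1$, so $\Theta\ge q+m^2(1-q)$. Moreover, $1-q\ge\frac14+\frac r2$ and $\frac12\delta(1-\delta)=\frac18-\frac12m^2$. By~\eqref{eq:case2},
\[
\Gamma-\Theta\le\bigl(\tfrac12-r\bigr)\bigl(r+\tfrac12m^2\bigr)-\tfrac18\le\bigl(\tfrac12-r\bigr)\bigl(r+\tfrac18\bigr)-\tfrac18\le\tfrac{25}{256}-\tfrac18<0 .
\]

\paragraph*{Case 3: all remaining situations.}
Here $g>r$. In particular $r<\frac12$, so $r=\sum_{a\ge3}v_a$. Let $i$ be the symbol with $s_i=\frac12+g$. Since $v_i\ge s_i/2\ge g>r$, we have $i\in\{1,2\}$. Let $i'$ be the other element of $\{1,2\}$. Then $w_i\le w_{i'}$. For $i=1$, this holds because Case~2 does not apply. For $i=2$, it follows from $v_2\le v_1$ and $s_2>s_1$. Put
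\begin{gather*}
w_0=1-w_1-w_2,\qquad s_0=1-s_1-s_2,\qquad L=w_0+s_0,\\
D=w_{i'}-w_i\ge0,\qquad\nu=s_i-s_{i'}\in(0,1],\qquad N=\nu-D .
\end{gather*}
Then $r=w_0+s_0/2$, $g=(\nu-s_0)/2$, and $\delta=|\nu/2-D|$. The condition $g>r$ gives $L<\nu/2\le(1-s_0)/2$. Using $\norm s^2\le\frac12((1-s_0)^2+\nu^2)+s_0^2$, we get
\[
\tfrac12\norm s^2-\tfrac14-r^2\le\tfrac14\nu^2-w_0L-\tfrac12s_0(1-s_0)\le\tfrac14\nu^2-L^2 .
\]
Therefore $\Gamma\le\frac12D^2+\frac18\nu(4N-\nu)-L^2$.

Let $p=\Pr[C=X\in\{1,2\}]$. Both $C$ and $X$ lie in $\{1,2\}$ with probability at least $1-L\ge\frac12$, so
\[
\Theta\ge p+D^2(1-L-p)\ge\tfrac12D^2+(1-D^2)p .
\]
It remains to show that $\frac18\nu(4N-\nu)\le L^2+(1-D^2)p$. This is clear if $N\le0$, so let $N\in(0,1]$. We have $p\ge w_i+s_i-1=(N-L)/2$. Since $D\le1-N$, we also have $1-D^2\ge N(2-N)$. Minimizing over $L$ gives
\[
L^2+(1-D^2)p\ge L^2+\tfrac12N(2-N)(N-L)\ge\tfrac1{16}N^2(2-N)(6+N).
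\]
If $N\le\frac45$, then $(2-N)(6+N)\ge8$ and $\nu(4N-\nu)\le4N^2$. If $N\ge\frac45$, then $(2-N)(6+N)\ge7$ and $\nu(4N-\nu)\le4N-1\le\frac72N^2$. The required inequality follows in both cases.\qed
\end{proof}

\end{document}
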